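\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Approximation Threshold for Universal Adversarial Perturbations against Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal adversarial perturbations are usually computed by heuristics, and it has been unclear how close an efficient method can come to the best one, even for a linear model. In this paper, we determine the approximation threshold of this problem for multiclass linear support vector machines (SVMs) in dimension $p$. We give a polynomial-time algorithm that attains $1/2-\eps$ times the optimal fooling rate and exceeds the Euclidean budget by a factor $O_\eps(p^{1/4})$. Random noise gives the factor $O_\eps(p^{1/2})$. Our main theorem shows that the exponent $1/4$ is optimal under the randomized almost-exponential time hypothesis. Even if a perturbation within the budget fools all $n$ samples, no polynomial-time algorithm can be guaranteed to fool $n^{\eps}$ of them with a budget $p^{1/4-\eps}$ times as large. Improving the constant $1/2$ is NP-hard. The threshold is the same for universal and class-universal perturbations.
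\end{abstract}

\section{Introduction}\label{sec:intro}

A trained classifier can often be misled by a small change of its input \cite{biggio,szegedy}. To measure this weakness, one has to find the most damaging change of a given size, or at least come provably close to it. Three types of changes are commonly studied: sample-adversarial perturbations (sAP), which attack one sample, universal adversarial perturbations (uAP), which attack a whole dataset, and class-universal adversarial perturbations (cuAP), which attack one class. We review them in this order.

sAP is the best understood type. Goodfellow et al.\ \cite{goodfellow} generated it by one gradient step. DeepFool \cite{deepfool} is built on the fact that, for a linear classifier, the optimal sAP is the projection onto the nearest separating hyperplane.

uAP was introduced by Moosavi-Dezfooli et al.\ \cite{uap}. Its quality is measured by the fooling rate, which is the fraction of samples whose prediction changes. The method of \cite{uap} accumulates sAPs, and Khrulkov and Oseledets \cite{khrulkov} used generalized singular vectors. Neither method comes with a comparison to the optimum. The closest guarantee that we know is in \cite{geometric}. If the decision boundaries are flat and their normals span a space of dimension $\rho$, then a random vector in that space, of length $O(\sqrt\rho)$ times that of the sAPs, fools most samples with one of its two signs.

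cuAP is due to Zhang et al.\ \cite{cduap}, who attacked selected classes only. As an optimization problem it has the same form as uAP, with a smaller set of samples.

For linear SVMs, Su, Li and Cui \cite{slc} placed the three types in one framework and sought explicit solutions. They treated the binary case, and for the multiclass case they proposed a formula for cuAP and an approximate formula for uAP. The related problem of attacking a mixture of linear classifiers is NP-hard to solve exactly \cite{perdomo,meunier}. These works leave open how well the optimal uAP or cuAP of a multiclass SVM can be approximated.

In this paper, we answer this question in terms of the dimension $p$ and the number $n$ of samples. Call an algorithm a \emph{$(K,\kappa)$-approximation} if, for a budget $\xi$, it returns a perturbation of length at most $K\xi$ whose fooling rate is at least $\kappa$ times the best rate possible with length $\xi$. We obtain three results.
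\begin{itemize}
\item Firstly, there is a polynomial-time $(O_\eps(\min\{n,p,c\}^{1/4}),\,1/2-\eps)$-approximation, where $c$ is the number of classes (Theorem~\ref{thm:alg}).
\item Secondly, every constant $\kappa>1/2$ is NP-hard to achieve even with $K=2^p$, and so is every pair of constants $K$ and $\kappa>0$ (Theorems~\ref{thm:half} and~\ref{thm:const}). These are short deductions from known hardness theorems.
\item Thirdly, and mainly, the exponent $1/4$ is optimal. A polynomial-time $(p^{1/4-\eps},\,n^{\eps-1})$-approximation would solve 3SAT with $N$ clauses in randomized time $O(2^{N^{1-\gamma}})$ for some $\gamma>0$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\end{itemize}
Thus the problem has a sharp threshold. With the factor $p^{1/4}$ one can attain almost half of the optimum. With a slightly smaller power one can guarantee little more than is obtained by attacking a single sample.

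Our proofs use several earlier ideas. The algorithm tries input vectors as test directions, as is done for sparse PCA \cite{cpr} and for $2\to q$ norms \cite{ht}, and selects them by the greedy rule for budgeted coverage \cite{kmn}. The lower bound is a subexponential reduction in the style of birthday repetition \cite{aim}. Its closest predecessors are the hardness results of Manurangsi for densest subgraph \cite{manurangsi} and of Dinur and Manurangsi for 2-CSPs \cite{dm}. We use dispersers as in \cite{zuckerman}, and express the value of a game as a Euclidean norm as in \cite{ds}. The main new step is Proposition~\ref{prop:key}, which gives a soundness that is almost the square of the completeness. Its conditioning argument is a form of dependent random choice \cite{fs}, and is related to the reweighting method of \cite{bks}.

Section~\ref{sec:model} sets up the optimization models. Section~\ref{sec:alg} contains the algorithm and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} concludes.

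\section{Optimization Models for Universal Perturbations against Linear SVMs}\label{sec:model}

\subsection{Training model of multiclass linear SVMs}

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. For a training set of pairs $(x,y)$ with $x\in\R^p$ and $c\ge2$ possible labels $y$, the hard-margin model of Crammer and Singer \cite{cs} is
\begin{equation}\label{eq:train}
\min_{w}\ \frac12\sum_{l}\|w_l\|^2\qquad\text{s.t.}\quad (w_y-w_l)^\top x\ge1\quad\text{for all training pairs }(x,y)\text{ and all }l\ne y.
\end{equation}
Its decision function is $\hat k(x)=\arg\max_l w_l^\top x$. Our algorithm works for arbitrary weights. Our lower bounds hold even for weights that solve \eqref{eq:train}.

\subsection{Optimization framework for cuAP and uAP}

\begin{assumption}\label{ass:input}
The input consists of weights $w_l\in\Q^p$ for $c$ classes, a list $\Omega$ of samples $x_1,\dots,x_n\in\Q^p$, and a rational budget $\xi>0$. At each $x_i$ a single class $k_i=\hat k(x_i)$ has the highest score.
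\end{assumption}

We say that $r$ \emph{fools} $x_i$ if some class has a higher score than $k_i$ at $x_i+r$. The treatment of ties does not affect our results. With
\begin{equation}\label{eq:normals}
a_{il}=\frac{w_l-w_{k_i}}{(w_{k_i}-w_l)^\top x_i},\qquad l\ne k_i,
\end{equation}
the vector $r$ fools $x_i$ if and only if $\max_l\ip{a_{il}}{r}>1$. Let $G(r)$ be the fraction of $\Omega$ that $r$ fools. The model studied in \cite{slc} is
\begin{equation}\label{eq:model}
G^*(\xi)=\max\{G(r):\ \|r\|\le\xi\}.
\end{equation}
It describes uAP if $\Omega$ is a whole dataset, and cuAP if $\Omega$ is one class. A $(K,\kappa)$-approximation returns $r$ with $\|r\|\le K\xi$ and $G(r)\ge\kappa G^*(\xi)$.

The sAP of $x_i$, which moves it to the nearest boundary, is $a/\|a\|^2$, where $a$ is a longest vector among the $a_{il}$. Fix one for each $i$, and let $\rho$ be the dimension of their span. Then $1\le\rho\le\min\{n,p,c-1\}$.

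\begin{remark}
The formula for cuAP in \cite[Subsection 4.2]{slc} spends the whole budget on one direction $w_l-w_{k_i}$. This does not solve \eqref{eq:model} in general. Take the weights $0,e_1,e_2\in\R^2$, the samples $(-1,-3)$ and $(-3,-1)$, and $\xi=2$. Each of $2e_1$ and $2e_2$ fools one sample, while $(\sqrt2,\sqrt2)$ fools both.
\end{remark}

The next proposition shows that the rival directions of the samples can be prescribed freely. All our lower bounds pass through it.

\begin{proposition}\label{prop:real}
Let $A_1,\dots,A_n$ be nonempty finite lists of vectors in $\Q^d$, and let $\Lambda\ge1$ be rational. In polynomial time one can construct a linear classifier with $p=d+7$ and $c=1+\sum_i|A_i|$, and samples $x_1,\dots,x_n$ of one class, such that for every $r=(r',r'')\in\R^d\times\R^7$ with $\|r\|\le\Lambda$,
\begin{equation}\label{eq:real}
\max_{a\in A_i}\ip{a}{r'}\ge3\quad\Longrightarrow\quad r\text{ fools }x_i\quad\Longrightarrow\quad\max_{a\in A_i}\ip{a}{r'}\ge1 .
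\end{equation}
The classifier solves \eqref{eq:train} for a training set that consists of the $x_i$ and $c(c-1)$ further points.
\end{proposition}

\begin{proof}
Number the pairs $(h,a)$ with $h\in[n]$ and $a\in A_h$ by $l=1,\dots,c-1$. Let $\eta=1/(3c^4\Lambda)$, and let $M\ge\Lambda\max\|a\|$ be an integer. Put $w_0=0$ and
\[
w_l=(a,\ \eta,\ \eta h,\ \eta h^2,\ \eta l,\ \eta l^2,\ \eta l^3,\ \eta l^4),\qquad
x_i=\eta^{-1}(0,\ -2-Mi^2,\ 2Mi,\ -M,\ 0,0,0,0).
\]
For $l\ge1$ we have $w_l^\top x_i=-2-M(h-i)^2$, so $x_i$ has class $0$. For $\|r\|\le\Lambda$, the score $w_l^\top(x_i+r)$ differs from $\ip{a}{r'}-2-M(h-i)^2$ by at most $\sqrt7\eta c^4\Lambda<1$. In particular, it is negative when $h\ne i$. This gives \eqref{eq:real}.

For classes $k\neq l$, the expression $k^2l^2-(s-k)^2(s-l)^2$ is a polynomial in $s$ of degree four without constant term. So for any $M'$ there is a vector $u_{kl}=u_{lk}$, supported on the last four coordinates, with
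\[
w_s^\top u_{kl}=M'\big(k^2l^2-(s-k)^2(s-l)^2\big)\quad\text{for every class }s.
\]
Give the label $k$ to the point $u_{kl}+(w_k-w_l)/\|w_k-w_l\|^2$, and the label $0$ to every $x_i$. If $M'\ge1+\max_{k,l}\|w_k-w_l\|/\min_{k\ne l}\|w_k-w_l\|$, then $w$ is feasible for \eqref{eq:train}.

Let $w'$ be any feasible solution. Adding the constraints between $k$ and $l$ at the two points built from $u_{kl}$ gives $\|w_k'-w_l'\|\ge\|w_k-w_l\|$. If $\bar w$ is the mean of the $w_l$, it follows that
\[
c\sum_l\|w'_l\|^2\ge\sum_{k<l}\|w'_k-w'_l\|^2\ge\sum_{k<l}\|w_k-w_l\|^2=c\sum_l\|w_l-\bar w\|^2 .
\]
Hence the weights $w_l-\bar w$ solve \eqref{eq:train}. They define the same classifier as $w$.
\end{proof}

\begin{remark}\label{rem:whole}
One may want $\Omega$ to be the whole training set (uAP) or a whole class of it (cuAP). It suffices to repeat each $x_i$ exactly $c^2$ times, which changes every fooling rate by at most $1/n$. So the thresholds $K=p^{1/4}$ and $\kappa=1/2$ proved below hold for both types.
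\end{remark}

\section{An Approximation Algorithm for Multiclass Linear SVMs}\label{sec:alg}

In this section, we attack the samples near a boundary by noise and the others by a greedy choice of normals. Dividing the samples by $\xi$, we may take $\xi=1$. Put $L=\sqrt\rho$. Call sample $i$ \emph{near} if $\max_l\|a_{il}\|^2\ge L$, and \emph{far} otherwise.

\subsection{The case of far samples}

A \emph{candidate} is a vector $v=a/\ip{a}{a'}$ with $\|v\|^2\le4L$, where $a$ and $a'$ are among the vectors \eqref{eq:normals} and $\ip{a}{a'}>0$. There are at most $(nc)^2$ candidates. We say that $v$ \emph{covers} sample $i$ if $\max_l\ip{a_{il}}{v}\ge1$.

\begin{proposition}\label{prop:cover}
Let $J$ be a nonempty set of far samples, all fooled by one vector $r^*$ with $\|r^*\|\le1$. Then some candidate $v$ covers at least $\|v\|^2|J|/(4L)$ samples of $J$.
\end{proposition}

\begin{proof}
For $i\in J$ choose $b_i$ among the $a_{il}$ with $\ip{b_i}{r^*}\ge1$. Then $\|\sum_{i\in J}b_i\|^2\ge|J|^2$, so some $j\in J$ satisfies $\sum_{i\in J}\ip{b_i}{b_j}\ge|J|$. Order the terms of this sum as $z_1\ge z_2\ge\cdots$. Since $\sum_{h\le|J|}\frac12\sqrt{|J|/h}\le|J|$, there is an $h$ with $z_h\ge\frac12\sqrt{|J|/h}$. The vector $v=b_j/z_h$ covers at least $h$ samples of $J$. As $j$ is far, $\|v\|^2\le4Lh/|J|\le4L$.
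\end{proof}

\subsection{The general case}

Fix $\eps\in(0,1/2)$, and let $\Pi$ be the orthogonal projection onto the span of the sAPs. The algorithm has three steps.
\begin{enumerate}
\item Let $U$ be the set of far samples. Set $X=\Pi/L$ and $\sigma=0$.
\item Repeat the following while $\sigma<4L\ln(1/\eps)$ and some candidate covers a sample of $U$. Choose the candidate $v$ that maximizes the number of covered samples of $U$ divided by $\|v\|^2$. Remove these samples from $U$, add $vv^\top$ to $X$, and add $\|v\|^2$ to $\sigma$.
\item Let $F=[n]\setminus U$. Draw a centered Gaussian vector $y$ with covariance $X$, and let $r$ be whichever of $\pm4y/\eps$ fools more samples. Return $r$ if $\|y\|^2\le4\tr X$ and $r$ fools at least $(1-\eps)|F|/2$ samples. Otherwise draw again.
\end{enumerate}

\begin{theorem}\label{thm:alg}
Under Assumption~\ref{ass:input}, the algorithm runs in expected polynomial time. Its output, scaled back to the budget $\xi$, satisfies
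\[
\|r\|\le\frac8\eps\sqrt{5+4\ln(1/\eps)}\;\rho^{1/4}\,\xi,\qquad G(r)\ge\Big(\frac12-\eps\Big)G^*(\xi).
\]
\end{theorem}

\begin{proof}
Step 2 has at most $n$ rounds. Let $r^*$ solve \eqref{eq:model}, and let $J_0$ be the set of far samples that it fools. Let $\Delta$ be $|J_0|$ minus the number of samples removed so far, so that $|J_0\cap U|\ge\Delta$.

Suppose $\Delta>0$. By Proposition~\ref{prop:cover} for $J_0\cap U$, some candidate covers a sample of $U$, and the chosen $v$ removes at least $\|v\|^2\Delta/(4L)$ samples. By induction, $\Delta\le|J_0|e^{-\sigma/(4L)}$ at all times. Under either stopping condition we end with $\Delta\le\eps|J_0|$. Since $F$ also contains all near samples,
\begin{equation}\label{eq:cert}
|F|\ge(1-\eps)\,n\,G^*(\xi).
\end{equation}
The last round adds at most $4L$ to $\sigma$. Hence $\tr X=\rho/L+\sigma\le(5+4\ln(1/\eps))\sqrt\rho$.

Every $i\in F$ has a vector $a=a_{il}$ with $a^\top Xa\ge1$. For a removed sample this comes from a term $vv^\top$. For a near sample it comes from $\Pi/L$, because the vector that defines its sAP lies in the range of $\Pi$. So $\ip{a}{y}$ is Gaussian with variance at least one, and $\Pr(|\ip{a}{y}|\le\eps/4)\le\eps/4$. By Markov's inequality, this event occurs for more than $\eps|F|$ samples with probability at most $1/4$. Also $\Pr(\|y\|^2>4\tr X)\le1/4$.

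Each sample with $|\ip{a}{y}|>\eps/4$ is fooled by one of $\pm4y/\eps$. Thus each draw is accepted with probability at least $1/2$. An accepted $r$ has $\|r\|\le(8/\eps)\sqrt{\tr X}$ and $G(r)\ge\frac12(1-\eps)^2G^*(\xi)$, which proves both bounds.
\end{proof}

\begin{remark}
The first two steps are deterministic, so \eqref{eq:cert} is a certified upper bound on the fooling rate of every perturbation within the budget. Also, the algorithm uses only the vectors $a_{il}$. It therefore applies to the model obtained by linearizing any differentiable classifier at each sample, with $\rho\le\min\{n,p\}$.
\end{remark}

\section{Lower Bounds for Multiclass Linear SVMs}\label{sec:lower}

In this section, we show that neither the constant $1/2$ nor the exponent $1/4$ in Theorem~\ref{thm:alg} can be improved.

\subsection{The case of $\kappa>1/2$}

\begin{theorem}\label{thm:half}
For every fixed $\eps\in(0,1/4)$, it is NP-hard to distinguish $G^*(\xi)\ge1-\eps$ from $G^*(2^p\xi)\le1/2+\eps$.
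\end{theorem}

\begin{proof}
We use the theorem of Guruswami and Raghavendra \cite{gr}. Given points $u_i\in\{-1,1\}^{d-1}$ with labels $y_i\in\{-1,1\}$, it is NP-hard to distinguish whether some halfspace labels a fraction $1-\eps$ of them correctly, or none labels more than a fraction $1/2+\eps$ correctly.

Apply Proposition~\ref{prop:real} with $A_i=\{a_i\}$, where $a_i=y_i(u_i,1)$, and with $\xi=3(d+1)!$ and $\Lambda=2^{d+7}\xi$. In the first case, the inequalities $\ip{a_i}{r'}\ge3$ for the correctly labeled points have a common solution. By Cramer's rule they have one of length at most $\xi$. In the second case, no $r'$ satisfies $\ip{a_i}{r'}\ge1$ for more than a fraction $1/2+\eps$ of the points. Now use \eqref{eq:real}.
\end{proof}

\subsection{The case of constant $K$}

\begin{theorem}\label{thm:const}
For all fixed $K\ge1$ and $\eps\in(0,1)$, it is NP-hard to distinguish $G^*(\xi)=1$ from $G^*(K\xi)\le\eps$.
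\end{theorem}

\begin{proof}
A Label Cover instance is a biregular bipartite graph on $[n]\cup V$, with a map $\pi_e$ from left labels to right labels on each edge. An edge is satisfied if $\pi_e$ sends the label of its left end to that of its right end. For every $\delta>0$ it is NP-hard to distinguish whether all edges can be satisfied or at most a fraction $\delta$ can \cite{almss,raz}.

Take one coordinate for each pair of a right vertex and a right label. For each left label $s$, let $A_i$ contain the average of the basis vectors with indices $(v,\pi_e(s))$ over the edges $e=(i,v)$. Put $\xi=3\lceil|V|^{1/2}\rceil$ and $\Lambda=\lceil K\rceil\xi$. If a labeling satisfies all edges, three times the indicator vector of its right labels fools every sample.

In the other case, let $\|r\|\le K\xi$. Give each fooled $i$ a label whose vector $a$ has $\ip{a}{r'}\ge1$. Let $y_{vs}$ be the fraction of edges at $v$ that come from a fooled sample whose label is sent to $s$. Giving each $v$ its most frequent label shows that $\|y\|^2\le\sum_v\max_sy_{vs}\le\delta|V|$. By biregularity, $G(r)\le\ip{y}{r'}/|V|\le6K\sqrt\delta$. This is at most $\eps$ for small $\delta$.
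\end{proof}

\subsection{The case of $K\le p^{1/4-\eps}$}

For the sharp exponent we need a quantitative assumption.

\begin{assumption}\label{ass:aeth}
For every $\gamma>0$, no bounded-error randomized algorithm decides the satisfiability of 3CNF formulas with $N$ clauses in time $O(2^{N^{1-\gamma}})$.
\end{assumption}

This is the randomized form of the almost-exponential time hypothesis \cite[Hypothesis 3 and Lemma 4]{manurangsi}. We do not assume the stronger exponential time hypothesis, which \cite{manurangsi} reports to have been refuted. We use two known results.
\begin{itemize}
\item \emph{Nearly linear PCPs} \cite{dinur}, as stated in \cite[Theorem 6]{manurangsi}. A 3CNF formula with $N$ clauses can be transformed in polynomial time into one with $N(\ln N)^{O(1)}$ clauses, in which each variable occurs $O(1)$ times. A satisfiable input gives a satisfiable output. For an unsatisfiable input, every assignment violates at least a fixed positive fraction of the output clauses.
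\item \emph{Random projections} \cite{achlioptas}. Let $\Phi$ have $d$ rows and independent uniform entries $\pm d^{-1/2}$. For every vector $v$ and every $\delta\in(0,1)$,
\begin{equation}\label{eq:jl}
\Pr\Big(\big|\|\Phi v\|^2-\|v\|^2\big|>\delta\|v\|^2\Big)\le2e^{-d\delta^2/12}.
\end{equation}
\end{itemize}

Here is the idea of the reduction. Each sample sees a fraction $1/q$ of a list of blocks of clauses, and its rival classes are the ways to satisfy what it sees. If the formula is satisfiable, two samples can agree on all their common blocks, which form a fraction $1/q$ of what each of them sees. Otherwise, we show that they can agree on little more than a fraction $1/q^2$. A $j$-th tensor power turns these fractions into squared lengths $q^{-j}$ and roughly $q^{-2j}$, and both survive a projection to dimension roughly $q^{2j}$. The ratio of the lengths is then about $q^{j/2}$, the fourth root of the dimension.

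\paragraph{Parameters.}
Fix $\eps\in(0,1/4)$, a rational $\tau>1$, and an even integer $h\ge26/\eps$. Note that $h>100$. Apply the PCP theorem, and add clauses on fresh variables until the number of clauses is $\nu=z^{h^2}$ for an even integer $z$. For large formulas this at most doubles the number of clauses. So there are absolute constants $D$ and $\beta>0$ with two properties. Each clause shares variables with at most $D$ others. If the formula is unsatisfiable, every assignment violates at least $4\beta\nu$ clauses. Put
\begin{gather*}
q=z^h,\qquad t=q^7,\qquad m=\frac{\nu}{zt},\qquad R=z^2m,\qquad j=\frac{m}{q^5}=\frac{\nu}{zq^{12}},\qquad \theta=\frac{z^3}{q^2},\\
T=q^{2j},\qquad d=\nu T,\qquad p=d+7,\qquad n=\lceil p^\tau\rceil .
\end{gather*}
All asymptotic statements refer to $z\to\infty$, and $z$ is assumed large. We have $\nu=q^h$, $p=T^{1+o(1)}$ and $\ln n=O(j\ln q)$. The integer $j$ is even and divisible by $z$, and $d$ is a perfect square.

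\paragraph{Blocks and words.}
For each index in $[m]\times[q]$, form a \emph{block} by including every clause independently with probability $t/\nu$. Blocks with different indices count as different. There are $qm\le\nu$ blocks. Also draw independent uniform \emph{words} $S_1,\dots,S_n\in[q]^m$. Sample $i$ \emph{sees} the $m$ blocks with indices $(g,S_i(g))$, $g\in[m]$.

\begin{proposition}\label{prop:random}
With probability $1-o(1)$, all of the following hold.
\begin{enumerate}
\item[\rm(a)] Every block has at most $2t$ clauses.
\item[\rm(b)] For every set $Y$ of at least $2\beta\nu$ clauses, fewer than $R$ blocks contain fewer than $\beta t$ clauses of $Y$.
\item[\rm(c)] There are no blocks $B,B'$, equal or not, with six distinct clauses $C_1,C_2,C_3\in B$ and $C_1',C_2',C_3'\in B'$ such that $C_s$ and $C_s'$ share a variable for each $s$.
\item[\rm(d)] For $i\ne i'$, the words $S_i$ and $S_{i'}$ agree in at most $m/q+m/q^2$ positions.
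\end{enumerate}
\end{proposition}

\begin{proof}
By the Chernoff bound, (a) fails with probability at most $\nu e^{-t/3}$. For a fixed $Y$, each block contains fewer than $\beta t$ clauses of $Y$ with probability at most $e^{-\beta t/4}$, independently of the others. So (b) fails with probability at most $2^\nu\nu^Re^{-\beta tR/4}$, where $tR=z\nu$ and $R\ln\nu=o(\nu)$. A union bound shows that (c) fails with probability at most $\nu^2(D\nu)^3(t/\nu)^6=D^3q^{42-h}$. By Hoeffding's inequality, (d) fails with probability at most $n^2e^{-2m/q^4}=n^2e^{-2qj}$. All four bounds tend to zero.
\end{proof}

An \emph{atom} is a block together with an assignment to the variables of its clauses that satisfies all of these clauses. Two atoms \emph{conflict} if they give different values to some variable. A probability distribution on atoms is \emph{spread} if, for every set of at most $R$ blocks, the atoms of these blocks have total mass at most $1/2$.

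\begin{proposition}\label{prop:conflict}
Suppose that the formula is unsatisfiable and that {\rm(b)} and {\rm(c)} hold. Then two independent draws from any spread distribution $\pi$ conflict with probability at least $\beta^3t^2/(392\nu)$.
\end{proposition}

\begin{proof}
Let $\phi(C)$ be the mass of the atoms whose block contains the clause $C$, and put $Y=\{C:\phi(C)<\beta t/(2\nu)\}$. Then $\sum_{C\in Y}\phi(C)<\beta t/2$. This sum is the expected number of clauses of $Y$ in the block of a random atom. If $|Y|\ge2\beta\nu$, it would be at least $\beta t/2$, by (b) and because $\pi$ is spread. Hence $|Y|<2\beta\nu$.

A clause has at most seven satisfying assignments. So each $C\notin Y$ has one, say $\sigma_C$, such that the set $E_C$ of atoms that contain $C$ and extend $\sigma_C$ has mass at least $\beta t/(14\nu)$. Choose a maximal family of disjoint pairs $(C,C')$ of clauses outside $Y$ for which $\sigma_C$ and $\sigma_{C'}$ disagree on a variable. The remaining clauses outside $Y$ have pairwise consistent assignments, so they can be satisfied simultaneously. Every assignment violates at least $4\beta\nu$ clauses, so the family has at least $\beta\nu$ pairs.

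For each of these pairs, $E_C\times E_{C'}$ consists of conflicting pairs of atoms. By (c), a pair of atoms lies in at most two of these products. The probability of a conflict is therefore at least $\frac12\beta\nu\,(\beta t/(14\nu))^2$.
\end{proof}

A \emph{view} of sample $i$ is a set $Q$ of $m$ pairwise nonconflicting atoms, one for each block that $i$ sees. For any nonempty set $Q$ of atoms, let $\mathbf 1_Q$ be its indicator vector, and define the unit vector
\[
e_Q=|Q|^{-j/2}\,\mathbf 1_Q^{\otimes j}.
\]
For two views we have $\ip{e_Q}{e_{Q'}}=(|Q\cap Q'|/m)^j$.

\begin{proposition}\label{prop:key}
Suppose that the formula is unsatisfiable and that {\rm(b)--(d)} hold. For every $I\subseteq[n]$ with $|I|=T$, and every choice of a view $Q_i$ for each $i\in I$,
\[
\Big\|\frac1T\sum_{i\in I}e_{Q_i}\Big\|^2\le\theta^j .
\]
\end{proposition}

\begin{proof}
Let $i,i'$ be independent and uniform in $I$. Define the overlap $\omega=|Q_i\cap Q_{i'}|/m\in[0,1]$ and its moments $M_k=\E\,\omega^k>0$, with $M_0=1$. The left side of the claim is $M_j$. Suppose that $M_j>\theta^j$. We will find a subset of $I$ on which $\omega$ is nearly constant, and obtain from it a spread distribution with too few conflicts.

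\emph{Step 1: choosing a moment.}
By the Cauchy--Schwarz inequality, the ratios $\lambda_k=M_{k+1}/M_k\le1$ are nondecreasing. Since $M_j=\lambda_0\cdots\lambda_{j-1}$, we have $\lambda_k>\theta$ and $M_k>\theta^k$ for all $k\ge j$. The product of the ratios $\lambda_{k+1}/\lambda_k$ over $j\le k<j+j/z$ is at most $1/\theta\le q^2$. So some $k$ in this range satisfies $\lambda_{k+1}\le(1+\zeta)\lambda_k$, where
\begin{equation}\label{eq:zeta}
\zeta=q^{2z/j}-1=O\Big(\frac{z^2q^{12}\ln q}{\nu}\Big)=o\Big(\frac{t^2}{\nu}\Big).
\end{equation}
Fix this $k$ and write $\lambda=\lambda_k>\theta$. Then
\begin{equation}\label{eq:tilt}
\E\big[\omega^k(\omega-\lambda)^2\big]=M_k(\lambda\lambda_{k+1}-\lambda^2)\le\zeta\lambda^2M_k .
\end{equation}

\emph{Step 2: passing to a subset.}
For a $k$-tuple $u$ of atoms, let $I_u$ be the set of $i\in I$ such that $Q_i$ contains every entry of $u$. Let $f_u=|I_u|/T$. Let $\E_u$ denote the expectation over independent uniform $i,i'\in I_u$, and ignore tuples with $f_u=0$. Counting tuples gives $\sum_uf_u=m^k$ and, for every function $\psi$ of $(i,i')$,
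\[
\E[\omega^k\psi]=m^{-k}\sum_uf_u^2\,\E_u\psi .
\]
In particular, the weights $f_u^2/(m^kM_k)$ sum to one. The tuples with $f_u<M_k/2$ have total weight less than $1/2$. By \eqref{eq:tilt} and Markov's inequality, the tuples with $\E_u(\omega-\lambda)^2>2\zeta\lambda^2$ have total weight at most $1/2$. Hence there is a tuple $u$ with
\begin{equation}\label{eq:subset}
\E_u(\omega-\lambda)^2\le2\zeta\lambda^2,\qquad
|I_u|\ge\tfrac12T\theta^{\,j+j/z}\ge\tfrac12z^{3j-2hj/z}\ge q^2 .
\end{equation}

\emph{Step 3: a distribution with few conflicts.}
Let $\mu$ and $\Gamma$ be the mean and the covariance matrix of $\mathbf 1_{Q_i}$ for uniform $i\in I_u$. By \eqref{eq:subset},
\begin{equation}\label{eq:mu}
\|\mu\|^2=m\,\E_u\omega\ge m\lambda(1-\sqrt{2\zeta})\ge\frac{m\lambda}2\ge\frac{m\theta}2=\frac{zR}{2q^2}.
\end{equation}
In the Frobenius norm,
\[
m^2\,\E_u\omega^2=\|\Gamma+\mu\mu^\top\|_F^2=\|\Gamma\|_F^2+2\mu^\top\Gamma\mu+\|\mu\|^4 .
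\]
Since $\Gamma$ is positive semidefinite, it follows that
\[
\|\Gamma\|_F^2\le m^2\Var_u(\omega)\le2\zeta\lambda^2m^2\le8\zeta\|\mu\|^4 .
\]
Conflicting atoms $\alpha,\alpha'$ never lie in the same view, so for them $\Gamma_{\alpha\alpha'}=-\mu_\alpha\mu_{\alpha'}$. Define the distribution $\pi_\alpha=\mu_\alpha^2/\|\mu\|^2$. Two independent draws from $\pi$ conflict with probability at most $\|\Gamma\|_F^2/\|\mu\|^4\le8\zeta$.

\emph{Step 4: the distribution is spread.}
Let $y_B$ be the fraction of samples in $I_u$ that see the block $B$. It equals the sum of $\mu_\alpha$ over the atoms of $B$. We have $\sum_By_B=m$, and $\sum_By_B^2$ is the expected number of positions in which $S_i$ and $S_{i'}$ agree. By (d) and \eqref{eq:subset},
\[
\sum_B\Big(y_B-\frac1q\Big)^2=\sum_By_B^2-\frac mq\le\frac m{q^2}+\frac m{|I_u|}\le\frac{2m}{q^2}.
\]
For a set $\mathcal B$ of at most $R$ blocks, the sum of $\mu_\alpha^2$ over their atoms is therefore at most
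\[
\sum_{B\in\mathcal B}y_B^2\le\frac{2R}{q^2}+2\sum_B\Big(y_B-\frac1q\Big)^2\le\frac{6R}{q^2}.
\]
By \eqref{eq:mu}, these atoms have $\pi$-mass at most $12/z\le1/2$. So $\pi$ is spread. Proposition~\ref{prop:conflict} now gives $8\zeta\ge\beta^3t^2/(392\nu)$, which contradicts \eqref{eq:zeta}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:aeth} hold, and fix $\eps\in(0,1/4)$ and a rational $\tau>1$. No bounded-error randomized polynomial-time algorithm distinguishes the following two cases of \eqref{eq:model}.
\begin{itemize}
\item Some $r$ with $\|r\|\le\xi$ fools all $n$ samples.
\item Every $r$ with $\|r\|\le p^{1/4-\eps}\xi$ fools fewer than $p$ samples.
\end{itemize}
This holds even if $n=\lceil p^\tau\rceil$, $\ln c\le(\ln p)^{1+\eps}$, and the classifier is trained by \eqref{eq:train} on a set that contains the samples.
\end{theorem}

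\begin{proof}
Draw the blocks and the words. If (a) fails, stop with an arbitrary answer. If some sample has no view, the formula is unsatisfiable and we say so. Otherwise, draw a matrix $\Phi$ as in \eqref{eq:jl}, and apply Proposition~\ref{prop:real} with
\[
A_i=(\Phi e_Q:\ Q\text{ is a view of }i),\qquad \xi=12q^{j/2},\qquad\Lambda=p\xi .
\]
These data are rational, because $j$ is even and $d$ is a square.

\emph{Size.}
A block has at most $7^{2t}$ atoms, so a sample has at most $7^{2tm}=7^{2\nu/z}$ views. The vectors $e_Q$ have at most $(\nu7^{2t})^j$ coordinates. These numbers, as well as $n$ and $d$, are at most $\exp(O(\nu/z))$. The same bound therefore holds for $c$ and for the running time of the construction. Also $\ln p\ge j\ge\nu^{1-13/h}\ge\nu^{1-\eps/2}$, so $\ln c\le\nu\le(\ln p)^{1+\eps}$.

\emph{The satisfiable case.}
A satisfying assignment determines one atom in each block. Let $Q^*$ be the set of these $qm$ atoms. It contains a view $Q_i$ of each sample, and
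\[
\ip{e_{Q_i}}{e_{Q^*}}=s,\qquad\text{where }s=q^{-j/2}.
\]
Apply \eqref{eq:jl} with $\delta=s/2$ to $e_{Q^*}$ and to the $2n$ vectors $e_{Q_i}\pm e_{Q^*}$. Since $ds^2\ge q^j$ and $\ln n=O(j\ln q)$, all these estimates hold with probability $1-o(1)$. Then $\|\Phi e_{Q^*}\|\le2$, and polarization gives $\ip{\Phi e_{Q_i}}{\Phi e_{Q^*}}\ge s/2$ for every $i$. The vector $r=((6/s)\Phi e_{Q^*},0)$ has length at most $\xi$. By \eqref{eq:real}, it fools every sample.

\emph{The unsatisfiable case.}
With probability $1-o(1)$, properties (b)--(d) hold. There are at most $c^T$ averages $\bar e=T^{-1}\sum_{i\in I}e_{Q_i}$ of the kind in Proposition~\ref{prop:key}. Apply \eqref{eq:jl} with $\delta=1/2$ to all of them. The probability of a failure is at most $2c^Te^{-\nu T/48}=o(1)$, because $\ln c=o(\nu)$. So we may assume that $\|\Phi\bar e\|\le2\theta^{j/2}$ for every such average.

Suppose that $r=(r',r'')$ has $\|r\|\le p^{1/4-\eps}\xi\le\Lambda$ and fools $T$ samples. By \eqref{eq:real}, each of them has a view with $\ip{\Phi e_{Q_i}}{r'}\ge1$. Averaging gives $1\le2\theta^{j/2}\|r\|$, and hence
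\[
\frac{\|r\|}{\xi}\ge\frac{(q\theta)^{-j/2}}{24}=\frac{T^{1/4-3/(4h)}}{24}>p^{1/4-\eps}.
\]
The last step uses $p=T^{1+o(1)}$ and $3/(4h)<\eps$. This is a contradiction, so fewer than $T\le p$ samples are fooled.

A polynomial-time algorithm for the two cases would thus decide the original formula in randomized time $\exp(O(\nu/z))=\exp(O(\nu^{1-1/h^2}))$. As $\nu\le N(\ln N)^{O(1)}$, this contradicts Assumption~\ref{ass:aeth} with $\gamma=1/(2h^2)$.
\end{proof}

\begin{corollary}\label{cor:main}
Let Assumption~\ref{ass:aeth} hold, and fix $\eps\in(0,1/4)$. There is no randomized polynomial-time $(K,\kappa)$-approximation for \eqref{eq:model} in either of the following cases.
\begin{itemize}
\item $K=p^{1/4-\eps}$ and $\kappa=n^{\eps-1}$.
\item $K=n^{1/4-\eps}$ and $\kappa$ is any positive constant.
\end{itemize}
\end{corollary}

\begin{proof}
For the first case, take $\tau\ge1/\eps$ in Theorem~\ref{thm:main}, so that $\kappa n\ge p$. For the second, apply the theorem with $\eps/2$ and with $1<\tau\le1+\eps$. For large $p$ we then have $K\le p^{1/4-\eps/2}$ and $\kappa n\ge p$. In both cases, counting the samples fooled by the output distinguishes the two alternatives.
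\end{proof}

\begin{remark}
In particular, when the budget may not be exceeded, the optimal fooling rate cannot be approximated within a factor $n^{1-\eps}$. The factor $n$ is attained by spending the whole budget in the direction of the shortest sAP. So the exponent is tight for this version of \eqref{eq:model} as well.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have determined how well universal and class-universal perturbations against multiclass linear SVMs can be computed in polynomial time. A random combination of greedily chosen normals and noise attains almost half of the optimal fooling rate, with a budget larger by the fourth root of the dimension. Improving the constant $1/2$ is NP-hard, and improving the exponent $1/4$ would refute the randomized almost-exponential time hypothesis. Thus the failure of all efficient universal attacks need not mean that a classifier is robust, even when each of its sAPs has a closed form.

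Some questions remain. We do not know whether the sharp exponent follows from $\mathrm{P}\ne\mathrm{NP}$ alone. Our hard instances have many more classes than dimensions, and the best factor as a function of $c$ alone is not determined here. The threshold for the $\ell_\infty$ norm is also open.

\end{document}
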